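# The Exact Competitive Ratio under Logarithmic Loss via Eluder Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how closely a forecaster's total log loss can track the loss $L^*$ of the best expert in an arbitrary class. For every class with sublinear regret, we determine the infimum of the factors $\lambda$ for which loss $\lambda L^*+O(1)$ can be guaranteed on sequences of any length. It is one plus the growth exponent of an eluder dimension. This follows from a finite-horizon theorem: for every $\lambda>1$, one combinatorial quantity determines the best additive term, up to constants and an arbitrarily small change in $\lambda$. The lower bound uses only well-specified outcomes. We also characterize the classes whose regret is $O((L^*)^a)$ for some $a<1$, and determine the optimal factor on countably infinite outcome spaces. For Lipschitz experts in $d$ dimensions, the minimax regret on sequences with $L^*\le L$ is $dL+\Theta(\sqrt L)$.

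## 1 Introduction

In sequential probability assignment, a forecaster sees a context $x_t\in\mathcal X$ on each round, announces a probability $\hat p_t$, and then learns an outcome $y_t\in\{0,1\}$. It pays
$$\ell(\hat p_t,y_t)=-y_t\log \hat p_t-(1-y_t)\log(1-\hat p_t),$$
and it is compared with a nonempty class of experts $\mathcal F\subseteq[0,1]^{\mathcal X}$. For a finite sequence $z$ of contexts and outcomes, let $\hat L(z)$ and $L_f(z)$ be the total losses of the forecaster and of expert $f$. Let $L^*(z)=\inf_{f\in\mathcal F}L_f(z)$.

Bilodeau, Foster and Roy (2020) proved that sequential entropy $O(\gamma^{-p})$ implies regret $\hat L-L^*=O(n^{p/(p+1)})$ over $n$ rounds. They also showed that Lipschitz experts on $[0,1]^d$ attain this rate with $p=d$. Our starting point is a feature of their hard instance. Its experts predict probabilities of order $n^{-1/(d+1)}$, so the expected loss of the best expert is only $O(n^{d/(d+1)}\log n)$. The regret is small relative to $n$, but hardly smaller than the loss being approximated.

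When events are rare, or data are highly compressible, $n$ can be arbitrarily larger than $L^*$. A bound in terms of $n$ then says nothing about the relative quality of the forecast.

**Minimax $\lambda$-Regret.** For $\lambda\ge1$ and $n\in\mathbb N\cup\{\infty\}$, define
$$\mathcal R^\lambda_n(\mathcal F)=\inf_{\text{forecasters}}\ \sup_{|z|\le n}\ \big\{\hat L(z)-\lambda L^*(z)\big\}.$$
The supremum is over finite sequences with $L^*(z)<\infty$, and $\lambda=1$ gives the usual minimax regret. The *competitive ratio* and the *minimax small-loss regret* are
$$\lambda^*(\mathcal F)=\inf\{\lambda\ge1:\mathcal R^\lambda_\infty(\mathcal F)<\infty\},$$
$$\mathcal S(\mathcal F,L)=\inf_{\text{forecasters}}\ \sup_{z:\,L^*(z)\le L}\{\hat L(z)-L^*(z)\}.$$
Neither involves a horizon. In coding terms, $\lambda^*$ is the factor by which a universal code must be longer than the best code in the class. Our question is: *which property of $\mathcal F$ determines this factor?*

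### 1.1 Overview of Results

We show that every class with sublinear regret satisfies
$$\lambda^*(\mathcal F)=1+q(\mathcal F),$$
where $q(\mathcal F)$ is the growth exponent of an eluder dimension measured near the probabilities $0$ and $1$. The ratio is $d+1$ for Lipschitz experts, $1+d/\beta$ for $\beta$-Hölder experts, and $(d+3)/2$ for one rectified linear unit. It is $1$ for linear experts on a Hilbert ball.

Behind this is a characterization at every horizon. We introduce *eluder trees*, and show that for $\lambda>1$ the $\lambda$-regret is governed by
$$\inf_\gamma\big\{n\gamma^\lambda+\text{weighted depth of eluder trees at scales}\ge\gamma\big\}.$$
This has the single-scale form of the bound of Bilodeau et al. (2020). Here it is also a lower bound for each individual class, even when the outcomes are drawn from an expert in the class.

For Lipschitz experts we find the whole trade-off. The $\lambda$-regret has order $n^{1-\lambda/(d+1)}$ below $\lambda=d+1$, has order $\log n$ at that value, and is bounded above it.

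### 1.2 Related Work

Entropy bounds on ordinary regret were developed by Rakhlin and Sridharan (2015), Bilodeau et al. (2020) and Wu et al. (2023). Liu, Attias and Roy (2024) expressed the minimax regret exactly through a contextual version of the sum of Shtarkov (1987). Jia, Polyanskiy and Rakhlin (2025) obtained nearly matching bounds from square-root entropy in the Donsker regime. These results are all stated in terms of the horizon.

Relative guarantees also have a long history. Shtarkov, Tjalkens and Willems (1997) argued for relative redundancy as a coding criterion and studied it for binary memoryless sources. Kosaraju and Manzini (1999) analyzed Lempel–Ziv compression of low-entropy strings. Vovk (1998) determined the achievable bounds $cL^*+a\log N$ for $N$ experts. Tsai, Lin and Li (2023) proved small-loss bounds for portfolio selection. We know of no earlier determination of the optimal factor for general classes, or for Lipschitz experts.

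The eluder dimension is due to Russo and Van Roy (2013), and its $\ell_1$ version to Liu et al. (2022). Bakhtiari et al. (2026) use a localized version for first-order bounds in bandits and reinforcement learning. There it controls the cost of exploration, whereas our problem has full feedback.

Our forecaster builds on the version-space algorithm of Littlestone (1988) and on the guessing of updates by Ben-David, Pál and Shalev-Shwartz (2009). Measuring a tree by its lightest path follows Attias et al. (2023). Our coloring argument is a randomized form of the pigeonhole argument of Russo and Van Roy.

### 1.3 Organization

Section 2 gives definitions and Section 3 states the results. Sections 4–6 prove the theorems for binary outcomes, and Section 7 discusses what remains open. The appendices treat infinite outcome spaces and the examples.

## 2 Preliminaries

**Mixtures.** A forecaster is specified by the probabilities $e^{-\hat L(z)}$, so forecasters can be averaged. Averaging nearly optimal forecasters for $L=1,2,\dots$ with weights $1/(L(L+1))$ gives one forecaster with
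$$\hat L-L^*\le \mathcal S(\mathcal F,L^*+1)+2\log(L^*+2)+1. \tag{1}$$
Also $\mathcal S(\mathcal F,L)\le(\lambda-1)L+\mathcal R^\lambda_\infty(\mathcal F)$. Hence $\limsup_{L\to\infty}\mathcal S(\mathcal F,L)/L=\lambda^*(\mathcal F)-1$.

Suppose the sequences in a set $\mathcal Z$ have length at most $n$ and follow a common rule for choosing contexts from earlier outcomes. If none is a prefix of another, then
$$\sum_{z\in\mathcal Z}e^{-\hat L(z)}\le1,\qquad\text{so}\qquad \mathcal R^\lambda_n(\mathcal F)\ge\log\sum_{z\in\mathcal Z}e^{-\lambda L^*(z)}. \tag{2}$$

**Well-Specified Outcomes.** Consider an adversary that fixes $f\in\mathcal F$ and draws each $y_t\sim\mathrm{Ber}(f(x_t))$. It chooses contexts and a bounded stopping time $\tau\le n$ adaptively, possibly at random. Let $\overline{\mathcal R}{}^\lambda_n(\mathcal F)$ be the minimax value of $\mathbb E[\hat L-\lambda L_f]$ at time $\tau$. Clearly $\overline{\mathcal R}{}^\lambda_n\le\mathcal R^\lambda_n$.

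**Shattering of Log-Odds.** For an integer $s\ge3$, let $\tilde f(x)$ be $\log\frac{f(x)}{1-f(x)}$ clipped to $[-s,s]$. Consider a complete binary tree whose nodes carry pairs $(x,u)\in\mathcal X\times\mathbb R$. It is shattered by $G\subseteq\mathcal F$ if each path has an $f\in G$ with $\tilde f(x)\le u$ at every left turn and $\tilde f(x)\ge u+1/s$ at every right turn. Let $\mathrm{fat}_s(G)$ be the largest shattered depth, with $\mathrm{fat}_s(\emptyset)=-1$.

We call $\mathcal F$ *learnable* if $\mathrm{fat}_s(\mathcal F)<\infty$ for all $s$. Equivalently, its ordinary sequential fat-shattering dimension is finite at every scale. This is the condition for sublinear regret (Rakhlin, Sridharan and Tewari, 2015; Rakhlin and Sridharan, 2015).

**Eluder Sequences and Trees.** Given a sequence $(x_1,y_1),\dots,(x_N,y_N)$ and an integer $k\ge1$, we say that $f$ *exits at $i$ at level $k$* if
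$$|f(x_i)-y_i|\ge e^{-k}\qquad\text{and}\qquad\sum_{j<i}|f(x_j)-y_j|\le\tfrac12e^{-k}.$$

**Definition 1.** The *eluder dimension* $\mathrm{elu}_k(\mathcal F)$ is the supremum of the lengths of sequences in which, for every $i$, some expert exits at $i$ at level $k$. The *eluder exponent* is
$$q(\mathcal F)=\limsup_{k\to\infty}\frac{\log\mathrm{elu}_k(\mathcal F)}{k}\in[0,\infty].$$

**Definition 2.** Let $\lambda>1$ and $N_k=\lceil e^{(\lambda-1)k}\rceil$. An *eluder tree* for $G\subseteq\mathcal F$ is a finite rooted tree with two properties.

- Each internal node has a level $k\ge1$, a sequence of $N_k$ context–outcome pairs, and $N_k$ children.
- Each leaf carries an expert in $G$. Whenever the path to that leaf takes child $i$ of a node, the expert exits that node's sequence at $i$, at that node's level.

The weight of the tree is the smallest sum of levels along a root-to-leaf path. Let $D_\lambda(G,K)$ be the supremum of the weights of trees with levels at most $K$, with $D_\lambda(\emptyset,K)=-\infty$. Finally, set
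$$\Gamma^\lambda_n(\mathcal F)=\inf_{K=0,1,2,\dots}\big\{ne^{-\lambda K}+D_\lambda(\mathcal F,K)\big\},\qquad \Gamma^\lambda_\infty(\mathcal F)=D_\lambda(\mathcal F,\infty).$$

## 3 Minimax $\lambda$-Regret Bounds

**Theorem 1.** Let $\lambda>1$, $0<\varepsilon\le\min\{1,\lambda-1\}$ and $s=\lceil10^3\lambda^2/\varepsilon^2\rceil$. For every class $\mathcal F$ with $\mathrm{fat}_s(\mathcal F)<\infty$ and every $n\in\mathbb N\cup\{\infty\}$,
$$\mathcal R^{\lambda+\varepsilon}_n(\mathcal F)\le(\lambda+\varepsilon)\,\Gamma^\lambda_n(\mathcal F)+3\lambda s\,\mathrm{fat}_s(\mathcal F)+1,$$
$$\overline{\mathcal R}{}^{\lambda-\varepsilon}_n(\mathcal F)\ge\frac{\varepsilon}{4e^\lambda}\,\Gamma^\lambda_n(\mathcal F)-se^{\lambda s}\,\mathrm{fat}_s(\mathcal F)-1.$$

The terms involving $\mathrm{fat}_s$ do not depend on $n$. For a learnable class, the three quantities $\mathcal R^\lambda_n$, $\overline{\mathcal R}{}^\lambda_n$ and $\Gamma^\lambda_n$ therefore have the same growth exponent $\limsup_n\log(1+\cdot)/\log n$ at all but countably many $\lambda>1$. Indeed, the exponent of $\mathcal R^\lambda_n$ is monotone in $\lambda$, and the theorem gives equality wherever it is continuous.

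Taking $n=\infty$ gives the exact ratio.

**Theorem 2.** For every learnable class,
$$\lambda^*(\mathcal F)=\inf\{\lambda\ge1:\overline{\mathcal R}{}^\lambda_\infty(\mathcal F)<\infty\}=1+q(\mathcal F).$$
In particular, $\limsup_{L\to\infty}\mathcal S(\mathcal F,L)/L=q(\mathcal F)$.

So a learnable class admits regret $o(L^*)$ exactly when $q(\mathcal F)=0$. We can also say when the saving is polynomial.

**Theorem 3.** For every class $\mathcal F$, the following are equivalent.

1. $\mathcal S(\mathcal F,L)=O(L^a)$ for some $a<1$.
2. There are $b<1$ and $C<\infty$ such that $\log\mathrm{elu}_k(\mathcal F)\le Ck^b$ for all $k$, and $\mathrm{fat}_s(\mathcal F)\le Cs^C$ for all $s$.

For Lipschitz experts we remove the slack $\varepsilon$ and find the order of the second term.

**Theorem 4.** Let $\mathcal F$ be the class of functions $[0,1]^d\to[0,1]$ that are $1$-Lipschitz for $\ell_\infty$. With constants depending on $d$ and $\lambda$,
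$$\mathcal R^\lambda_n(\mathcal F)=\begin{cases}\Theta(n^{1-\lambda/(d+1)}),&1<\lambda<d+1,\\ \Theta(\log n),&\lambda=d+1,\\ O(1),&\lambda>d+1.\end{cases}$$
Moreover, $\mathcal S(\mathcal F,L)=dL+\Theta(\sqrt L)$.

Finally, let the outcomes lie in any countable set, with experts $f(y\mid x)$ and loss $-\log f(y\mid x)$. Define
$$W(\lambda)=\sup_z\ \sum_{t\le|z|}\ \sum_{y\ne y_t}\ \sup_{f\in\mathcal F}\big[e^{-L_f(z_{<t})}f(y\mid x_t)\big]^\lambda.$$
This is the sum in (2), restricted to sequences that stop at their first departure from a fixed sequence.

**Theorem 5.** For every class on a countable outcome space,
$$\lambda^*(\mathcal F)=\inf\{\lambda\ge1:\ W(\lambda)<\infty\ \text{ and }\ \mathcal R^\lambda_n(\mathcal F)=o(n)\}.$$

The second condition is automatic when ordinary regret is sublinear. In that case, sequences with a single departure determine the ratio.

### 3.1 Further Examples

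The calculations for these examples are in Appendix B.

**Example 1 (Metric Spaces).** For $1$-Lipschitz experts on a totally bounded metric space, $\lambda^*$ is one plus the upper Minkowski dimension of the space.

**Example 2 (Smooth Classes).** For the $[0,1]$-valued functions in a Hölder ball of smoothness $\beta>0$ on $[0,1]^d$, we have $\lambda^*=1+d/\beta$.

**Example 3 (One Neuron).** Consider the experts $x\mapsto(\langle w,x\rangle-b)_+$ on the Euclidean unit ball of $\mathbb R^d$, with $\|w\|\le1$ and $b\ge0$. Then $\lambda^*=(d+3)/2$. Thus even a parametric class can have regret linear in $L^*$.

**Example 4 (Hilbert Ball).** Consider the experts $x\mapsto\frac12(1+\langle w,x\rangle)$, with $w$ and $x$ in the unit ball of a Hilbert space. Then $\mathrm{elu}_k\le12$ and $\mathrm{fat}_s=O(s^3)$. Hence $\lambda^*=1$, and $\mathcal S(\mathcal F,L)=O(L^a)$ for some $a<1$.

### 3.2 Comparing to Previous Regret Bounds

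The Lipschitz rate of Bilodeau et al. (2020) is the endpoint $\lambda=1$ of Theorem 4. Averaging their forecaster with ours gives regret at most
$$\min\big\{O(n^{d/(d+1)}),\ dL^*+O(\sqrt{L^*+1})\big\},$$
which improves on their bound whenever $L^*=o(n^{d/(d+1)})$.

They used the Hilbert ball and the Lipschitz class on the square to show that entropy does not determine regret. Both classes have entropy exponent $2$. Their competitive ratios are $1$ and $3$.

They also observed that well-specified data are as hard as adversarial data for Lipschitz experts. At $\lambda=1$ this fails for other classes. For example, take Lipschitz experts with values in $[7/16,9/16]$ and $d>2$. The adversarial exponent is at least $(d-1)/d$ (Jia et al., 2025), while mixing over a cover gives well-specified exponent at most $d/(d+2)$. Theorem 1 shows that any multiplicative slack closes this gap, for every learnable class.

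## 4 Proof of Theorem 1

We begin with two facts about $\mathrm{fat}_s$.

**Lemma 6.** Suppose $0\le\mathrm{fat}_s(G)<\infty$.

(a) For each $x$ there is $v\in[-s,s]$ such that both $\{f\in G:\tilde f(x)\ge v+2/s\}$ and $\{f\in G:\tilde f(x)\le v-2/s\}$ have smaller $\mathrm{fat}_s$ than $G$.

(b) Consider a node of level $k<s$ in an eluder tree for $G$. The experts below one of its first two children have smaller $\mathrm{fat}_s$ than the experts below the node.

**Proof.** The subclasses $\{\tilde f(x)\le u\}$ and $\{\tilde f(x)\ge u+1/s\}$ of a class cannot both retain its dimension, since their shattered trees could be joined at a new root.

For (a), let $v$ be the supremum of the $u$ for which $\{\tilde f(x)\ge u\}$ retains the dimension. Then $\{\tilde f(x)\ge v+2/s\}$ does not retain it. The subclass $\{\tilde f(x)\ge v-1/s\}$ does, so $\{\tilde f(x)\le v-2/s\}$ does not.

For (b), consider the probability of the outcome $1-y_1$ at the node's first context. It is at least $e^{-k}$ below the first child and at most $e^{-k}/2$ below the second. The corresponding log-odds are at least $-k$ and at most $-k-1/3$. Clipping preserves these inequalities. ∎

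Following the child given by (b) at every node shows that
$$D_\lambda(\mathcal F,K)\le K\,\mathrm{fat}_{K+2}(\mathcal F)\qquad(1\le K<\infty). \tag{3}$$

### 4.1 A Forecaster with Guessed Advice

Fix $K\in\{0,1,\dots,\infty\}$, write $D(G)=D_\lambda(G,K)$, and assume $D(\mathcal F)<\infty$. We construct a forecaster such that, for every sequence $z$ and every $f\in\mathcal F$,
$$\hat L\le(\lambda+\varepsilon)L_f+|z|e^{-\lambda K}+(\lambda+\varepsilon)D(\mathcal F)+3\lambda s\,\mathrm{fat}_s(\mathcal F)+1. \tag{4}$$
This implies the upper bound of the theorem.

We describe a randomized procedure that draws *colors* and *advice symbols*. The forecaster is its mixture: it assigns to each sequence the average probability that the procedure assigns to it. The *cost* of a run is its log loss plus the negative log-probabilities of its advice symbols. Suppose that for almost every coloring $\omega$, some choice of advice has cost at most $c(\omega)$. Then Jensen's inequality gives
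$$\hat L\le-\log\mathbb Ee^{-c(\omega)}\le\mathbb Ec(\omega). \tag{5}$$

The procedure keeps two subclasses $U$ and $V$, both initially $\mathcal F$. On round $t$ it takes $v$ from Lemma 6(a), applied to $U$ and $x_t$. If $U$ is empty it takes $v=0$. A *correction* replaces $U$ by one of the two subclasses in that lemma.

**Interior rounds.** If $|v|<s-1$, predict $\hat p=1/(1+e^{-v})$ and put $\pi=\min\{\hat p,1-\hat p\}$. Then make each of the two corrections with probability $\pi/s$, and no correction otherwise.

**Boundary rounds.** If $|v|\ge s-1$, the *default* outcome is $\bar y_t=\mathbf 1\{v>0\}$. The other outcome is a *flip*. We divide the boundary rounds into *epochs*, each ending at a flip, except possibly the last. The class $V$ is constant during an epoch.

For all integers $s-1\le k\le K$ and $j\ge1$, give the round an independent uniform $(k,j)$-color from a set of size $\lceil e^{k+j}\rceil$. Let
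$$V_t^{k,j}=\Big\{h\in V:\ |h(x_t)-\bar y_t|\ge e^{-k},\ \ \sum_r|h(x_r)-\bar y_r|\le\tfrac12e^{-k}\Big\}, \tag{6}$$
where $r$ ranges over the earlier rounds of the epoch with the same $(k,j)$-color as $t$. Call round $t$ *$(k,j)$-heavy* if $D(V_t^{k,j})>D(V)-k$. The procedure gives a flip the probability
$$\pi_t=\tfrac14e^{-\lambda K}+\sum_{(k,j):\ t\text{ is }(k,j)\text{-heavy}}k^{-2}e^{-\lambda k-2j}. \tag{7}$$

After a flip it draws two advice symbols. The first chooses uniformly among the two corrections and no correction. The second replaces $V$ by $V_t^{k,j}$ with probability $\frac12k^{-2}e^{-j}$ for each pair $(k,j)$. It keeps $V$ with the remaining probability, which is at least $1/2$.

**Lemma 7.** The second term of (7) sums to at most $1/4$ over any epoch. In particular, $\pi_t\le1/2$.

**Proof.** Suppose that $N_k$ rounds of an epoch are $(k,j)$-heavy and share a $(k,j)$-color. Use their contexts and defaults as the sequence of a node of level $k$. If $t$ is the $i$th of these rounds, every member of $V_t^{k,j}$ exits at $i$. Attach to child $i$ a tree for $V_t^{k,j}$ of weight greater than $D(V)-k$. The result is a tree for $V$ of weight greater than $D(V)$, a contradiction.

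Thus the epoch has at most $(N_k-1)\lceil e^{k+j}\rceil\le2e^{\lambda k+j}$ rounds that are $(k,j)$-heavy. The total is at most $2\sum_{k\ge s-1}k^{-2}\sum_{j\ge1}e^{-j}\le1/4$. ∎

### 4.2 Choosing the Advice

Fix $z$ and $f$ with $L_f(z)<\infty$. Whenever a correction is available that keeps $f$ in $U$, make it. Otherwise make none. At most $\mathrm{fat}_s(\mathcal F)$ corrections occur. These choices do not depend on the colors, so neither do the epochs or the defaults. We will also keep $f$ in $V$.

**Interior rounds.** Since $\pi\ge e^{-s}$, a round with a correction costs at most $3s$.

On any other interior round, $|\tilde f(x_t)-v|<2/s$, so the log-odds of $f$ are not clipped. The map $u\mapsto\log\log(1+e^u)$ is $1$-Lipschitz, which gives $\ell(\hat p,y_t)\le e^{2/s}\ell(f(x_t),y_t)$. The advice costs at most $4\pi/s\le(4/s)\ell(\hat p,y_t)$. The round therefore costs at most
$$e^{6/s}\ell(f(x_t),y_t)\le(1+\varepsilon)\ell(f(x_t),y_t).$$

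**Boundary rounds.** A round without a flip costs at most $2\pi_t$. The first term of (7) contributes at most $|z|e^{-\lambda K}$ in total, and we set it aside. By Lemma 7, the second term contributes at most $1/2$ per epoch.

Consider an epoch that ends with a flip at time $t$. Let $B$ be the sum of $|f(x_r)-\bar y_r|$ over its earlier rounds. Then $B$ is at most the loss of $f$ on those rounds.

For each $k$, let $J_k$ be the least $j$ for which $f$ satisfies the second inequality of (6). Markov's inequality gives $\mathbb P(J_k>j)\le2Be^{-j}$ for integers $j\ge1$. Let $Z\ge0$ be the least number such that
$$J_k\le\log(1+B)+2\log k+Z\qquad\text{for all }k.$$
A union bound gives $\mathbb P(Z>u)\le2e\sum_{k\ge s-1}k^{-2}e^{-u}\le e^{-u}$. Hence $\mathbb EZ\le1$.

Write $\ell_t=-\log|f(x_t)-\bar y_t|$ for the loss of $f$ on the flip, and put $\kappa=\max\{s-1,\lceil\ell_t\rceil\}$. Then $f\in V_t^{k,J_k}$ whenever $\kappa\le k\le K$.

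Let $m$ be the least integer $m\ge\kappa$ such that either $m>K$ or $t$ is $(m,J_m)$-heavy. It exists because $D(V)$ is finite and every nonempty class has $D\ge0$. If $m=\kappa$, keep $V$. If $m>\kappa$, replace $V$ by $V_t^{m-1,J_{m-1}}$, which contains $f$.

By (7), the flip costs at most
$$\lambda m+6\log m+2\log(1+B)+2Z.$$
When $m>K$, this bound follows from the first term of (7). The advice costs at most $\log6+4\log m+\log(1+B)+Z$. Since $3\log(1+B)\le B+2$, the epoch costs at most
$$\lambda m+10\log m+8+B+3(Z-1)\ \le\ (\lambda+\varepsilon)(m-1)+B+3(Z-1).$$
The inequality holds because $m\ge s-1\ge999\lambda^2/\varepsilon^2$.

The last term has nonpositive mean, and $B$ is charged to the loss of $f$. It remains to charge $m-1$, and there are three cases.

- If $m>\kappa$, then $t$ is not $(m-1,J_{m-1})$-heavy, so $D(V)$ drops by at least $m-1$. These drops total at most $D(\mathcal F)$.
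- If $m=\kappa$ and $\ell_t\ge s-2$, then $m-1\le\ell_t$.
- If $m=\kappa$ and $\ell_t<s-2$, then $m-1=s-2$. The expert gives the flip log-odds above $-(s-2)$, while $v$ gives it log-odds at most $-(s-1)$. So a correction occurs on this round.

Each correction is charged at most $3\lambda s$, and an unfinished last epoch costs at most $1/2$. Summing the costs and applying (5) proves (4).

### 4.3 Lower Bound

We use the following experiment. Take a finite tree with an expert at each leaf. Draw a path by choosing children uniformly, and let $f$ be the expert at its end. Some nodes are designated as *played*.

Visit the played nodes of the path in order. At each one, reveal a shortlist $I$ of $M$ children, where $M$ depends on the node. The shortlist is uniform among those containing the true child $i$. Then run a bounded number of rounds with outcomes drawn from $f$. The contexts and the stopping rule depend only on the node, on $I$, and on the outcomes at this node. Finally, use the same information to form a distribution $c$ on $I$.

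**Lemma 8.** In this experiment, every forecaster satisfies
$$\mathbb E[\hat L-L_f]\ge\mathbb E\sum_{\text{played nodes}}\log\big(Mc(i)\big).$$

**Proof.** Let $P$ be the law of the transcript, which consists of the path, the shortlists and the outcomes. Define a second law $Q$ by moving down the tree. At a played node, draw $I$ uniformly, then draw outcomes from the forecaster, and then draw $i$ from $c$. At other nodes, choose the child uniformly.

At a played node with $N$ children, the pair $(I,i)$ contributes the factor $\binom NM^{-1}M^{-1}$ to $P$ and the factor $\binom NM^{-1}c(i)$ to $Q$. Therefore
$$\log(P/Q)=\hat L-L_f-\sum\log(Mc(i)).$$
The mean of the left side under $P$ is nonnegative. ∎

Take an eluder tree of weight $w$ with levels at most $K<\infty$. On each path, play the first $\lfloor ne^{-\lambda K}\rfloor$ nodes whose level is at least $s$. If $n=\infty$, play all such nodes.

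At a played node of level $k$, put $M=\lceil N_k/k^2\rceil$ and $r=\lceil ke^k\rceil$. Present the shortlisted contexts in order, each in a block of $r$ rounds. Stop at the first outcome that differs from the corresponding outcome in the node's sequence. Since $k\ge s$, we have $N_k\ge k^2$ and $Mr+1\le e^{\lambda k}$. So the experiment uses at most $n$ rounds.

Say that an *error* occurs unless the first differing outcome lies in block $i$. Given the path, each other child belongs to $I$ with probability $(M-1)/(N_k-1)\le2/k^2$. The exit conditions then give
$$\mathbb P(\text{error}\mid\text{path})\le r\cdot\frac2{k^2}\cdot\frac{e^{-k}}2+(1-e^{-k})^r\le\frac3k.$$

Let $c$ put mass $1/2$ on the block in which we stopped, and spread the rest uniformly over $I$. Given the path,
$$\mathbb E\log(Mc(i))\ge(1-3/k)\log M-\log2\ge(\lambda-1)k-2\log k-3\lambda-\log2.$$

Given the path and $I$, the expected loss of $f$ at this node is the entropy of the node's outcome string. There are $Mr+1$ possible strings, and $r$ of them are not errors. Averaging over $I$, the expected loss is at most
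$$\log2+\log r+\tfrac3k\log(Mr+1)\le k+\log(4k)+3\lambda.$$

Now write $\hat L-(\lambda-\varepsilon)L_f=(\hat L-L_f)-(\lambda-1-\varepsilon)L_f$ and apply Lemma 8. Each played node of level $k$ contributes at least
$$\varepsilon k-2\lambda\log k-5\lambda^2\ge\varepsilon k/2.$$

By Lemma 6(b), each node of level below $s$ lowers the dimension of the remaining experts with probability at least $1/N_s$. The expected number of such nodes on the path is thus at most $N_s\,\mathrm{fat}_s(\mathcal F)$. The levels on every path sum to at least $w$, so
$$\overline{\mathcal R}{}^{\lambda-\varepsilon}_n(\mathcal F)\ge\frac\varepsilon2\Big(\min\{\lfloor ne^{-\lambda K}\rfloor,w\}-sN_s\,\mathrm{fat}_s(\mathcal F)\Big).$$

For $n=\infty$, taking the supremum over trees finishes the proof. For finite $n$, choose the least $K$ with $D_\lambda(\mathcal F,K)\ge ne^{-\lambda K}$. If there is none, then $\Gamma^\lambda_n=0$ and the bound is trivial. Otherwise $K\ge1$, and evaluating the definition of $\Gamma^\lambda_n$ at $K-1$ gives $\Gamma^\lambda_n\le2e^\lambda ne^{-\lambda K}$. The stated lower bound follows. ∎

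## 5 Proofs of Theorems 2 and 3

**Proof of Theorem 2.** Suppose $\lambda-1>q(\mathcal F)$. Then $N_k>\mathrm{elu}_k(\mathcal F)$ for all large $k$, so only finitely many levels can occur in eluder trees. By (3), $\Gamma^\lambda_\infty<\infty$. Theorem 1 gives $\mathcal R^{\lambda+\varepsilon}_\infty<\infty$ for all small $\varepsilon>0$.

Suppose instead that $0<\lambda-1<q(\mathcal F)$. Then trees with a single internal node exist at arbitrarily high levels, so $\Gamma^\lambda_\infty=\infty$. Theorem 1 gives $\overline{\mathcal R}{}^{\lambda-\varepsilon}_\infty=\infty$ for all small $\varepsilon>0$. Since $\overline{\mathcal R}\le\mathcal R$, both thresholds equal $1+q(\mathcal F)$. ∎

**Proof of Theorem 3.** Assume condition 2, and take $\lambda=1+\varepsilon$ with $\varepsilon\le1$. A level $k$ can occur only if $\varepsilon k\le Ck^b$. By (3) and Theorem 1, $\mathcal R^{1+2\varepsilon}_\infty\le C'\varepsilon^{-C'}$ for some $C'$. Thus $\mathcal S(\mathcal F,L)\le2\varepsilon L+C'\varepsilon^{-C'}$, and optimizing $\varepsilon$ gives condition 1.

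Now assume condition 1, with $0<a<1$.

*Eluder dimension.* Take a sequence of length $N$ as in Definition 1, and repeat each pair $\lfloor e^k\rfloor$ times. Let $f_i$ exit at $i$, and put $g=|f_i(x_i)-y_i|$. The loss of $f_i$ before block $i$ is at most $1$.

Consider the strings that follow this sequence and end by departing from it in one of the first $\lfloor1/g\rfloor$ rounds of block $i$. Under $f_i$, each has probability at least $ge^{-2}$, so each has $L^*\le k+2$. Together they have probability at least $e^{-2}/2$. Applying the first inequality of (2) to these strings, for all $i$, gives
$$\log N\le\mathcal S(\mathcal F,k+2)+3=O(k^a).$$

*Log-odds dimension.* Take a shattered tree of depth $T$. Play every node in Lemma 8, with $M=2$. At a node $(x,u)$, we may assume $u+1/(2s)\le0$ by exchanging the two outcomes.

Let $p_0<p_1$ be the probabilities with log-odds $u$ and $u+1/s$. The left child has $f(x)\le p_0$ and the right child has $f(x)\ge p_1$. Also $p_1\ge e^{-s}/2$ and $p_1-p_0\ge p_1/(4s)$.

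Present $x$ up to $r=\lceil600s^2/p_1\rceil$ times, stopping once $m=\lceil r(p_0+p_1)/2\rceil$ ones have appeared. Guess the right child exactly when this happens. By monotonicity in $f(x)$ and Chebyshev's inequality, the guess is wrong with probability at most $4p_1/(r(p_1-p_0)^2)\le1/8$.

Let $c$ put mass $3/4$ on the guess. Lemma 8 gives $\mathbb E[\hat L-L_f]\ge T/4$. Each node has at most $(r+1)^m$ outcome strings, so $\mathbb EL_f=O(Ts^3)$.

By (1), some forecaster has $\hat L-L_f=O((1+L_f)^a)$ on all sequences. Jensen's inequality yields $T=O((1+Ts^3)^a)$. Hence $T=O(s^{3a/(1-a)})$. ∎

## 6 Proof of Theorem 4

Write $\alpha=\lambda-1>0$.

### 6.1 Upper Bound

We refine a partition as data arrive, in the spirit of Hazan and Megiddo (2007). Choose $A\ge4$ such that
$$(2+\alpha)\log j+4\le\alpha2^{-d}(j-3)/16\qquad\text{for all }j>A. \tag{8}$$
Then choose $k_0$ such that every $m\ge2^{k_0}$ satisfies $m\ge3A$ and $\alpha m/8\ge(2+\alpha)\log A+4$. These choices, and the constants below, can be made uniform for $\lambda$ in any compact subset of $(1,\infty)$.

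Start with the dyadic cubes of side $2^{-k_0}$, in which we predict $1/2$. A cube of side $1/m$ handles the contexts that fall in it until it has received $m$ of them. It is then *full*, and is replaced by its $2^d$ children. The default outcome of a child is the majority outcome in its parent, and the other outcome is a flip.

In each noninitial cube, use a Bayes mixture of constant flip probabilities. For $1\le j\le m$, give $\theta_j=j/(m+2)$ the prior mass $m^{-\alpha}/(4j^2)$. Give the remaining mass to $\theta_0=(A/m)^\lambda$.

Fix $f$ with finite loss. Let $\hat L_Q$ and $L_Q$ be the losses of the forecaster and of $f$ in a cube $Q$. If $Q$ is full, let $H_Q$ be the loss of $f$ on its rounds with the majority outcome. Otherwise let $H_Q=0$. We claim that a noninitial cube with parent $Q'$ satisfies
$$\hat L_Q\le\lambda L_Q-\tfrac\alpha4H_Q+\tfrac\alpha42^{-d}H_{Q'}+Cm^{-\alpha}. \tag{9}$$

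Let $g$ be the distance from $f$ to the default of $Q$, and put $j=\max\{1,\lceil m\sup_Qg\rceil\}$. Then $(j-2)/m\le g\le j/m$ on $Q$, and $g\ge(j-3)/m$ on $Q'$. The parent saw this default at least $m/4$ times, so $H_{Q'}\ge(j-3)/4$.

*Case 1: $Q$ has no flips, or $j\le A$ and no flip is counted in $H_Q$.* Use $\theta_0$. The prior and the rounds without flips cost $O(m^{-\alpha})$. Each flip costs $\lambda\log(m/A)$, which is at most $\lambda$ times the loss of $f$ on it. So $\hat L_Q\le\lambda(L_Q-H_Q)+Cm^{-\alpha}$, and (9) holds.

*Case 2: all other cubes.* Use $\theta_j$. It gives each outcome at least $m/(m+2)$ times the probability that $f$ does. Therefore
$$\hat L_Q\le L_Q+\alpha\log m+2\log j+4.$$
Let $\ell_0\ge\log(m/j)$ be the smallest loss of $f$ on a flip. Either $H_Q$ counts no flips or it counts at least two, so $L_Q-\ell_0\ge H_Q/2$. It follows that
$$\hat L_Q\le\lambda L_Q-\tfrac\alpha2H_Q+(2+\alpha)\log j+4.$$
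If $j>A$, then (8) gives (9). If $j\le A$, then $H_Q$ counts at least $m/2$ flips, each with loss at least $1$. In that case the choice of $k_0$ gives (9).

Now sum (9) over the cubes. The charges to each noninitial parent are canceled by its own negative term. The charges to an initial cube are at most $\lambda L_Q$, and the forecaster's total loss in the initial cubes is constant. At most $\min\{2^{kd},2^{d+1}n2^{-k}\}$ noninitial cubes of side $2^{-k}$ are used. Hence
$$\mathcal R^\lambda_n(\mathcal F)\le C+C\sum_{k\ge1}2^{-\alpha k}\min\{2^{kd},n2^{-k}\}.$$

This gives the three upper bounds. It also gives $\mathcal R^{d+1+\delta}_\infty\le C/\delta$ for $0<\delta\le1$. Taking $\delta=L^{-1/2}$ yields $\mathcal S(\mathcal F,L)\le dL+O(\sqrt L)$.

### 6.2 Lower Bound

Let $P_k$ be the set of $2^{(k-1)d}$ points whose coordinates are odd multiples of $2^{-k}$. *Stage $k$* presents each point of $P_k$ for $2^k$ rounds. The *tent* at $u\in P_k$ is $x\mapsto(2^{-k}-\|x-u\|_\infty)_+$. It vanishes at every other point of stages $1,\dots,k$. If the rounds at $u$ contain a single one, the tent loses at most $k\log2+2$ on them. Maxima of tents belong to $\mathcal F$.

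For $\lambda<d+1$, run only the largest stage $k$ with $2^{k(d+1)}\le n$. Apply (2) to the sequences with at most a single one at each point. This gives
$$\mathcal R^\lambda_n(\mathcal F)\ge2^{(k-1)d}\log\big(1+e^{-2\lambda}2^{-\alpha k}\big)=\Omega(n^{1-\lambda/(d+1)}).$$

For the remaining bounds, run stages $3,\dots,T$ in order. End each stage at its first one, and place a tent at that point. In later stages, skip the points where an earlier tent is positive. A tent from stage $j$ removes a fraction $2^{-(j-1)d}$ of each later stage, so at least half of every stage remains.

For $I\subseteq\{3,\dots,T\}$, the number of sequences whose ones occur exactly in the stages of $I$ is therefore at least $\prod_{k\in I}2^{(d+1)(k-1)}$. The maximum of the tents shows that each such sequence has
$$L^*\le\sum_{k\in I}(k\log2+2).$$
All these sequences have length at most $2^{T(d+1)}$. For $\lambda=d+1$, (2) gives the lower bound $(T-2)\log(1+(2e^2)^{-\lambda})$, which is $\Omega(\log n)$ for the largest admissible $T$.

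Finally, fix an integer $M\ge e^{8d+10}$. For large $L$, put $r=\lfloor c\sqrt L\rfloor$ and $T=\lfloor(L-2r)/\log2\rfloor$. Take $c>0$ small enough that $T\ge r(Mr+3)$.

Choose $r-1$ stages from $\{3,\dots,Mr+2\}$, and add one larger stage so that the indices sum to $T$. This produces at least $M^{r-1}$ distinct sets $I$. Each gives at least $2^{(d+1)(T-r)}$ sequences with $L^*\le L$. By (2), any forecaster has, on one of these sequences,
$$\hat L\ge(d+1)(L-4r)+(r-1)\log M\ge(d+1)L+r.$$
Thus $\mathcal S(\mathcal F,L)\ge dL+r$. ∎

## 7 Discussion

For learnable classes, any multiplicative slack in the benchmark reduces the cost of probabilities away from $0$ and $1$ to a constant. The remaining cost is that of locating rare events. Eluder trees measure this cost, and single eluder sequences determine the competitive ratio.

Theorem 1 does not characterize ordinary regret at $\lambda=1$, since its constants diverge as $\varepsilon\to0$. Theorem 3 decides whether the small-loss regret has an exponent below one, but does not identify that exponent. Finally, the forecaster of Section 4 is not efficient in general. The one in Appendix A needs only constrained likelihood maximization and a forecaster with sublinear regret, so it may be a better starting point for efficient methods.

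## Appendix A: Proof of Theorem 5

If $\mathcal R^\lambda_\infty<\infty$, then $\mathcal R^\lambda_n=o(n)$, and (2) gives $W(\lambda)\le\exp(\mathcal R^\lambda_\infty)$.

Conversely, suppose that $\mu\ge1$ satisfies both conditions. Fix $\varepsilon>0$ and put $\lambda=(1+\varepsilon)\mu$. For an integer budget $L\ge1$, define
$$w_t(y)=\sup\{f(y\mid x_t):f\in\mathcal F,\ L_f(z_{<t})\le L\},$$
with $\sup\emptyset=0$. Let $A=e^\mu W(\mu)$. We claim that every sequence satisfies
$$\sum_t\sum_{y\ne y_t}w_t(y)^\mu\le AL. \tag{10}$$

To see this, color the rounds independently and uniformly with $L$ colors. For the subsequence of each color, the sum defining $W(\mu)$ is at most $W(\mu)$. If $L_f(z_{<t})\le L$, the loss of $f$ on the earlier rounds with the color of $t$ has mean at most $1$. By Jensen's inequality, the term $(t,y)$ of that sum has mean at least $e^{-\mu}f(y\mid x_t)^\mu$. Taking the supremum over $f$ and summing proves (10).

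Let $\bar y_t$ maximize $w_t$. A maximizer exists because (10) makes $\sum_yw_t(y)^\mu$ finite. Put $u_t=\sum_{y\ne\bar y_t}w_t(y)^\mu$, so that $\sum_tu_t\le AL$. Choose $\delta\in(0,1/2]$ with $2A\delta^\varepsilon\le\varepsilon$.

There are at most $m=\lceil AL/\delta\rceil$ rounds with $u_t>\delta$. Pass these to a forecaster whose $\mu$-regret is at most $\mathcal R^\mu_m+1$.

On every other round, give each $y\ne\bar y_t$ the probability $w_t(y)^\lambda$. These probabilities sum to at most $u_t^{1+\varepsilon}\le\delta^\varepsilon u_t\le1/2$. Give the remaining mass to $\bar y_t$.

Suppose $L_f(z)\le L$. On a round of the second kind, the outcome $\bar y_t$ costs at most $2\delta^\varepsilon u_t$. Any other outcome costs at most $\lambda$ times the loss of $f$. Therefore
$$\hat L\le\lambda L_f+\varepsilon L+\mathcal R^\mu_m+1\le(\lambda+\varepsilon)L+o(L).$$
Mixing over $L$ as in (1) gives $\hat L\le(\lambda+2\varepsilon)L^*+O(1)$ on all sequences. Letting $\varepsilon\to0$ shows that $\lambda^*\le\mu$. ∎

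## Appendix B: Details for the Examples

Write $\gamma=e^{-k}$. The first three classes are totally bounded in the supremum norm, and so they are learnable. For their upper bounds we may lose a factor of two and assume that all outcomes in the eluder sequence agree.

**Example 1.** The exit conditions force the contexts to be $\gamma/2$-separated. Conversely, tents of height $\gamma$ turn any $\gamma$-separated set into an eluder sequence with outcomes $0$. So $q(\mathcal F)$ is the growth exponent of the packing numbers.

**Example 2.** There are $\Omega(\gamma^{-d/\beta})$ disjoint smooth bumps of height $\gamma$ in the class, so $q\ge d/\beta$.

For the converse, let $m=\lceil Ck\rceil$. Partition the domain into $O((m/\gamma)^{d/\beta})$ cubes on which every expert is within $\gamma/(4m)$ of its Taylor polynomial. Suppose that $m$ contexts of the sequence lie in one cube. We obtain coefficient vectors $\theta_i$ and monomial vectors $\phi_i$, of bounded norm and fixed dimension $r$, with
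$$\langle\theta_i,\phi_i\rangle\ge3\gamma/4,\qquad\sum_{j<i}|\langle\theta_i,\phi_j\rangle|\le3\gamma/4.$$
Put $\Sigma_i=\gamma^2I+\sum_{j<i}\phi_j\phi_j^\top$. Then $\theta_i^\top\Sigma_i\theta_i=O(\gamma^2)$, so Cauchy–Schwarz gives $\phi_i^\top\Sigma_i^{-1}\phi_i\ge c>0$. Comparing determinants gives $(1+c)^m\le(1+O(m/\gamma^2))^r$, which is false for large $C$. Thus $q=d/\beta$.

**Example 3.** The exit conditions separate each context from the convex hull of its predecessors by a hyperplane with gap $\gamma/2$. Each new context therefore adds a cap of a unit ball, of height $\gamma/2$, to the unit neighborhood of the hull. Such a cap has volume $\Omega(\gamma^{(d+1)/2})$. The neighborhood lies in a ball of radius $2$, so $\mathrm{elu}_k=O(\gamma^{-(d+1)/2})$.

Conversely, list the spheres of radii $\frac12,\frac12+\gamma,\dots$ inside the unit ball in increasing order. On each, choose $\Omega(\gamma^{-(d-1)/2})$ points that are $2\sqrt\gamma$-separated. For such a point $u$, take $w=u/\|u\|$ and $b=\|u\|-\gamma$. This expert equals $\gamma$ at $u$ and vanishes at all earlier points. Thus $q=(d+1)/2$.

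**Example 4.** With $u=(2y-1)x$, we have
$$|f_w(x)-y|=\tfrac14\big(\|w-u\|^2+(1-\|w\|^2)+(1-\|u\|^2)\big).$$
Suppose there is an eluder sequence of length $13$. Let $f_i$ exit at $i$, and write $a_{i,j}=|f_i(x_j)-y_j|$. The identity and the triangle inequality give $a_{i,i}\le3(a_{i,j}+a_{13,j}+a_{13,i})$. Choose $7\le i\le12$ with $a_{13,i}\le\gamma/12$, and then $j\le6$ with $a_{i,j}+a_{13,j}\le\gamma/6$. This gives $a_{i,i}\le3\gamma/4$, a contradiction.

To bound $\mathrm{fat}_s$, we use the barrier $\Psi(w)=-\log(1-\|w\|^2)$, following Rakhlin and Sridharan (2015). A finite tree lies in a finite-dimensional subspace, where two standard consequences of self-concordance apply (Nesterov and Nemirovskii, 1994). First, the open unit ellipsoid of $\nabla^2\Psi(w)$ centered at $w$ lies in the ball. Second, adding to $\nabla\Psi(w)$ a vector of dual local norm $t\le1/2$ incurs a Bregman divergence of $\Psi^*$ of at most $t^2$.

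Take a shattered tree and multiply all its weight vectors by $1-e^{-s}/(8s)$. The log-odds gaps remain at least $1/(2s)$, and every weight vector now has $\Psi(w)=O(s)$.

Walk down the tree with an iterate $w_t$, starting at $0$. At a node with context $x$, move to a child whose log-odds differ from those of $w_t$ by at least $1/(4s)$ in a fixed direction. For the appropriate sign, the vector $g=\pm x/(1-|\langle w_t,x\rangle|)$ satisfies $\langle w-w_t,g\rangle\ge1/(12s)$ for every $w$ below that child. By the first fact, $g$ has dual local norm at most $1$.

Set $\nabla\Psi(w_{t+1})=\nabla\Psi(w_t)+g/(24s)$. By the second fact, the Bregman divergence of $\Psi$ between the final leaf's weight vector and the iterate falls by at least $1/(576s^2)$ at each step. It starts at $O(s)$ and is nonnegative, so the depth is $O(s^3)$.
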